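# Front Reductions for Safety Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent program can be proved safe by proving a *reduction*, a representative subset of its traces. Farzan and Vandikas showed that their contextual reductions (C-reductions) are recognized by a looping tree automaton, so one can decide whether a candidate proof covers one of them. Their algorithm is exponential in the number of statements. We introduce *front reductions*, a strictly larger class of sound reductions that is also recognized by such an automaton for every regular program. For parallel compositions of control-flow graphs (with distinct edge labels and without self-loops or parallel edges), the proof check for the larger class takes time polynomial in the product automaton of the program and a deterministic automaton for the proof. On the same inputs, the check for C-reductions is EXPTIME-complete, already for two threads with unbounded branching. Some restriction on programs is needed unless P = NP: over arbitrary regular programs, the check is coNP-hard for every class of commutativity reductions that contains the C-reductions.

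## 1 Introduction

When two statements commute, a safety proof needs to account for only one of their two orders. Repeating this observation yields a *reduction* of the program, which may have a much simpler proof than the program itself [15]. The right reduction depends on the proof, and the proof is not known in advance.

Farzan and Vandikas [12] therefore search for both together. Their main theorem says that the C-reductions of a regular program, in which commutativity may be one-sided and may depend on the preceding trace, form the language of a looping tree automaton (LTA). This makes *proof checking* decidable: given deterministic automata for the program and for a candidate proof, does the proof cover some reduction in the class? Their optimized algorithm computes a fixed point. For a set $\Sigma$ of statements, one evaluation of its operator costs $O(2^{|\Sigma|}|\Sigma||X|)$, where $|X|$ is the size of an antichain of subsets of $\Sigma$. Later work has often fixed the reduction in advance, and recent papers still cite the cost of the search as an obstacle [4, 7].

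Is the exponential factor inherent in C-reductions? If so, must one give up reductions to avoid it? We show that the factor is inherent, and that for parallel compositions of threads it can be avoided by *adding* reductions.

A C-reduction ranks all statements at each point of an execution. Yet only a few sets of statements ever compete for the next position among the reorderings of a single trace. For instance, two branches of one thread never compete. We call the sets that may compete *fronts*, and let a reduction make a separate choice in each front. These choices need not come from a common ranking. This enlarges the class, and it also lets an algorithm treat the fronts separately.

Write $Q_P$ and $Q_L$ for the state sets of the deterministic program and proof automata. A *thread program* is a parallel composition of control-flow graphs in the normal form of Section 3.1, given by its product automaton. Our contributions are as follows.

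- We define front reductions and prove that, for every regular program, they are sound and are recognized by an LTA (Section 4).
- We show that every C-reduction is a front reduction. We also give a two-thread program, whose statements use multiplication, for which a front reduction has a proof in linear integer arithmetic (LIA) and no C-reduction does (Section 5).
- We solve proof checking for front reductions in time $O(|Q_P|^2|\Sigma|+\kappa|Q_P||Q_L||\Sigma|^2)$, where $\kappa\le 2^{|\Sigma|}$ is the largest number of fronts at a program state. For thread programs with any number of threads, this is $O(|Q_P|^2|Q_L||\Sigma|^2)$. The progress guarantee of the refinement loop in [12] is retained (Section 6).
- We prove that proof checking for C-reductions is EXPTIME-complete, even for thread programs with two threads (of unbounded branching) and a symmetric, non-contextual commutativity relation (Section 7.1).
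- We prove that over arbitrary regular programs, proof checking is coNP-hard for every class of commutativity reductions containing the C-reductions. Under the Exponential Time Hypothesis, it cannot be done in time subexponential in $|\Sigma|$ and polynomial in the automata (Section 7.2).

As in [12], the product automaton can be exponential in the number of threads, and the deterministic proof automaton can be exponential in the number of assertions. We do not remove these two costs.

## 2 Motivating Example

Consider two threads that maintain the product $x=y\cdot z$ while increasing $y$ and $z$ by $d$. The first thread executes $a_1$ or $a_2$, and the second executes $b_1$ or $b_2$. They run in parallel between $\mathsf{pre}$ and $\mathsf{post}$. All variables are integers, and each line is one atomic statement.

$$
\begin{aligned}
\mathsf{pre}:\ &\text{assume } x=0\wedge\big((m_1=m_2\wedge z=0\wedge y=-d)\vee(m_1\ne m_2\wedge y=0\wedge z=-d)\big)\\
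a_i:\ &\text{assume } m_1=i;\ \ x:=x+z\cdot d;\ \ y:=y+d\\
b_j:\ &\text{assume } m_2=j;\ \ x:=x+y\cdot d;\ \ z:=z+d\\
\mathsf{post}:\ &\text{assume } x\neq 0
\end{aligned}
$$

Each $a_i$ commutes with each $b_j$, since both orders add $(y+z+d)\cdot d$ to $x$. The orders differ in how easy they are to prove. If $i=j$, running $a_i$ first keeps $x$ at zero. If $i\ne j$, running $b_j$ first does. The other order passes through $x=-d^2$, which LIA cannot express.

A linear proof thus needs $a_1$ before $b_1$, $b_1$ before $a_2$, $a_2$ before $b_2$, and $b_2$ before $a_1$. No ranking of the four statements satisfies this cycle. However, a trace contains only one pair $\{a_i,b_j\}$, so soundness does not require the four choices to agree. A front reduction makes them independently. Theorem 5.3 makes this argument precise.

## 3 Background

The framework in this section is that of [11, 12], apart from the normal form for threads.

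### 3.1 Programs and Proofs

Let $\Sigma$ be a finite alphabet of statements. Each statement $a$ denotes a relation $[\![a]\!]$ on states, and a *trace* $w\in\Sigma^*$ denotes the composition of these relations. A trace is *infeasible* if $[\![w]\!]=\emptyset$. A *program* is a language $P\subseteq\Sigma^*$. A language is *safe* if all its traces are infeasible.

For $a,b\in\Sigma$, the auxiliary statement $\mathrm{indep}_{a,b}$ denotes $[\![ab]\!]\setminus[\![ba]\!]$. Let $\hat\Sigma$ be $\Sigma$ together with these statements. A finite set $\Pi$ of assertions containing *true* and *false* defines a nondeterministic automaton over $\hat\Sigma$. Its transitions are the valid Hoare triples, its initial state is *true*, and its final state is *false*. Its language $\mathcal L(\Pi)$ is safe.

A *thread* is a finite directed graph with an entry and a set of exits. Its edges are distinct statements, and it has no self-loops and no parallel edges. Any control-flow graph can be put in this form by naming its edges apart and inserting skip statements. A *thread program* consists of the traces $\mathsf{pre}\,u\,\mathsf{post}$, where $u$ interleaves one entry-to-exit path from each of $n$ threads. The threads have disjoint alphabets, and $\mathsf{pre}$ and $\mathsf{post}$ are two further statements. The program is given by its *product automaton*, whose states are the tuples of thread locations, an initial state, a final state and a sink.

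### 3.2 Reductions

A *contextual relation* $\mathcal I$ assigns to each $\sigma\in\Sigma^*$ an irreflexive, possibly asymmetric relation $\mathcal I(\sigma)$ on $\Sigma$. We write $\mathcal I(\sigma,a)=\{b\mid(a,b)\in\mathcal I(\sigma)\}$. Let $\sqsubseteq_{\mathcal I}$ be the least preorder with $\sigma ab\rho\sqsubseteq_{\mathcal I}\sigma ba\rho$ whenever $(a,b)\in\mathcal I(\sigma)$. Define

$$
\begin{aligned}
\mathcal I_P(\sigma)&=\{(a,b)\mid a\ne b,\ \forall\rho.\ \sigma ab\rho\in P\Rightarrow\sigma ba\rho\in P\},\\
\mathrm{sound}(\mathcal I)&=\{\sigma\cdot\mathrm{indep}_{a,b}\mid (a,b)\in\mathcal I(\sigma)\}.
\end{aligned}
$$

We call $\mathcal I$ *admissible* if $\mathcal I\subseteq\mathcal I_P$ pointwise. In that case $w\in P$ and $w\sqsubseteq_{\mathcal I}v$ imply $v\in P$.

A *commutativity reduction* of $P$ is a language $R\cup\mathrm{sound}(\mathcal I)$ such that $\mathcal I$ is admissible, $R\subseteq P$, and every $w\in P$ satisfies $w\sqsubseteq_{\mathcal I}v$ for some $v\in R$.

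**Lemma 3.1.** *If a commutativity reduction of $P$ is safe, then $P$ is safe.*

*Proof.* Let $(a,b)\in\mathcal I(\sigma)$. Since $\sigma\cdot\mathrm{indep}_{a,b}$ is infeasible, every outcome of $ab$ from a state reached by $\sigma$ is also an outcome of $ba$. Hence $[\![\sigma ab\rho]\!]\subseteq[\![\sigma ba\rho]\!]$ for all $\rho$. So $w\sqsubseteq_{\mathcal I}v\in R$ gives $[\![w]\!]\subseteq[\![v]\!]=\emptyset$. ∎

An *exploration order* $O$ assigns to each $\sigma\in\Sigma^*$ a linear order $<_\sigma$ on $\Sigma$, with smaller statements explored first. For $w=a_1\cdots a_m$, let $w_i=a_1\cdots a_i$. The trace $w$ is *pruned* if there are $i<j$ with

$$a_j<_{w_{i-1}}a_i\qquad\text{and}\qquad a_j\in\mathcal I(w_{k-1},a_k)\ \text{ for all } i\le k<j.$$

Let $P{\downarrow}_{\mathcal I,O}$ be the set of unpruned traces of $P$. The class $\mathrm{CRed}^*(P)$ of *C-reductions* consists of the languages $P{\downarrow}_{\mathcal I,O}\cup\mathrm{sound}(\mathcal I)$, for all admissible $\mathcal I$ and all $O$.

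The *proof checking* problem for a class of reductions takes a complete deterministic finite automaton (DFA) $A_P=(Q_P,\Sigma,\delta_P,p_0,F_P)$ for $P$, and a complete DFA $A_L$ with state set $Q_L$ for a language $L\subseteq\hat\Sigma^*$. It asks whether $L$ contains a reduction of $P$ from the class. In applications, $L=\mathcal L(\Pi)$. The swaps certified by $L$ are

$$\mathcal I_L(\sigma)=\{(a,b)\in\mathcal I_P(\sigma)\mid\sigma\cdot\mathrm{indep}_{a,b}\in L\}.$$

An admissible $\mathcal I$ satisfies $\mathrm{sound}(\mathcal I)\subseteq L$ exactly when $\mathcal I\subseteq\mathcal I_L$.

### 3.3 Tree Automata for Classes of Languages

A language over $\hat\Sigma$ is a Boolean labelling of the tree $\hat\Sigma^*$. An LTA has finitely many states, one of them initial. Each transition specifies a state, a Boolean label, and a successor state for every letter. The LTA accepts a language if states can be assigned to all nodes so that the root has the initial state and every node matches a transition. The main theorem of [12] states that for every regular $P$, some LTA accepts exactly the members of $\mathrm{CRed}^*(P)$.

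## 4 Front Reductions

A statement $a$ is *enabled at* $\sigma$ if $\sigma a$ is a prefix of a trace of $P$. Distinct statements $a,b$ are *exchangeable* if there are $\sigma,\rho$ such that both $\sigma ab\rho$ and $\sigma ba\rho$ belong to $P$.

**Definition 4.1 (front).** A *front at* $\sigma$ is a possibly empty set of pairwise exchangeable statements that are enabled at $\sigma$. The set of fronts at $\sigma$ is denoted by $\mathcal K(\sigma)$.

Subsets of fronts are fronts. Both $\mathcal K(\sigma)$ and $\mathcal I_P(\sigma)$ depend only on the state of $A_P$ reached by $\sigma$, so we also index them by states. Let $\kappa=\max_\sigma|\mathcal K(\sigma)|$.

**Lemma 4.2.** *Let $\mathcal I$ be admissible, let $w\in P$, and let $W=\{v\mid w\sqsubseteq_{\mathcal I}v\}$. For every $\sigma$, the set*
$$E_W(\sigma)=\{a\mid\sigma a\text{ is a prefix of a trace in }W\}$$
*is a front at $\sigma$. Moreover, $E_W(\sigma a)\cap\mathcal I(\sigma,a)\subseteq E_W(\sigma)$ for every $a$.*

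*Proof.* Since $W\subseteq P$, the members of $E_W(\sigma)$ are enabled. Suppose two distinct members $a,b$ were not exchangeable. Then no swap between traces of $W$ exchanges $a$ with $b$, so all traces of $W$ have the same projection onto $\{a,b\}$. But traces that begin with $\sigma a$ and with $\sigma b$ have different projections.

For the second claim, if $\sigma ab\rho\in W$ and $b\in\mathcal I(\sigma,a)$, then $\sigma ba\rho\in W$. ∎

The inclusion in Lemma 4.2 is the only relation between consecutive fronts that we use. An *$\mathcal I$-chain* for $w=a_1\cdots a_m$ is a sequence $E_0,\dots,E_m$ of subsets of $\Sigma$ such that $E_m=\emptyset$ and, for $1\le i\le m$,

$$a_i\in E_{i-1}\qquad\text{and}\qquad E_i\cap\mathcal I(w_{i-1},a_i)\subseteq E_{i-1}.\tag{1}$$

It is a *chain of fronts* if $E_i\in\mathcal K(w_i)$ for all $i$. A *selector* $\chi$ chooses an element $\chi(\sigma,E)\in E$ for every $\sigma\in\Sigma^*$ and every nonempty $E\subseteq\Sigma$. The chain *follows* $\chi$ if $a_i=\chi(w_{i-1},E_{i-1})$ for all $i$.

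**Definition 4.3 (front reduction).** Let $P{\Downarrow}_{\mathcal I,\chi}$ be the set of traces of $P$ that have an $\mathcal I$-chain of fronts following $\chi$. The class of *front reductions* is

$$\mathrm{FRed}^*(P)=\{P{\Downarrow}_{\mathcal I,\chi}\cup\mathrm{sound}(\mathcal I)\mid\mathcal I\text{ admissible},\ \chi\text{ a selector}\}.$$

### 4.1 Soundness

Soundness of sleep-set reductions is proved in [11, 12] by descent in a lexicographic order. A selector need not define any order, so we construct the representative of a trace directly.

**Theorem 4.4.** *Every front reduction of $P$ is a commutativity reduction. In particular, if it is safe, then so is $P$.*

*Proof.* Let $w\in P$ have length $m$, and let $W$ be as in Lemma 4.2. Put $v_0=\epsilon$, and for $1\le i\le m$ put
$$v_i=v_{i-1}\cdot\chi(v_{i-1},E_W(v_{i-1})).$$
Inductively, $v_i$ is a prefix of a trace of $W$. All traces of $W$ have length $m$, so $E_W(v_i)$ is nonempty for $i<m$ and the construction is well defined. For the same reason, $v_m\in W$ and $E_W(v_m)=\emptyset$.

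By Lemma 4.2, the sets $E_W(v_i)$ form an $\mathcal I$-chain of fronts for $v_m$, and this chain follows $\chi$. Hence $w\sqsubseteq_{\mathcal I}v_m\in P{\Downarrow}_{\mathcal I,\chi}$. ∎

### 4.2 Representing the Class of Front Reductions

**Theorem 4.5.** *For every regular program $P$, the class $\mathrm{FRed}^*(P)$ is recognized by an LTA.*

*Proof.* The states are $\top$, $\bot$, and the pairs $(p,\mathcal A)$ with $p$ a reachable state of $A_P$ and $\mathcal A\subseteq\mathcal K(p)$. The initial state is $(p_0,\mathcal K(p_0))$. State $\top$ requires the label true, state $\bot$ requires false, and both send $\bot$ to all children.

State $(p,\mathcal A)$ has a transition for each relation $J\subseteq\mathcal I_P(p)$ and each choice function $c$ on the nonempty subsets of $\Sigma$. In this transition:

- the label is true exactly when $p\in F_P$ and $\emptyset\in\mathcal A$;
- the child for $\mathrm{indep}_{a,b}$ receives $\top$ if $(a,b)\in J$, and $\bot$ otherwise;
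- the child for $a\in\Sigma$ receives $(p',\mathcal A')$, where $p'=\delta_P(p,a)$ and
$$\mathcal A'=\{E'\in\mathcal K(p')\mid\exists E\in\mathcal A\setminus\{\emptyset\}.\ c(E)=a\ \wedge\ \{b\in E'\mid(a,b)\in J\}\subseteq E\}.$$

Choosing $J$ and $c$ at every node of $\Sigma^*$ is the same as choosing an admissible $\mathcal I$ and a selector $\chi$. By induction on $|w|$, the set $\mathcal A$ at node $w$ consists of the last members of the sequences of fronts $E_0,\dots,E_{|w|}$ that satisfy (1) and follow $\chi$. So $w\in\Sigma^*$ is labelled true exactly when $w\in P{\Downarrow}_{\mathcal I,\chi}$. The other nodes labelled true are exactly those in $\mathrm{sound}(\mathcal I)$. ∎

This automaton can be very large. The algorithm of Section 6 does not construct it.

## 5 Relationship to C-Reductions

For an exploration order $O$, let $\chi_O(\sigma,E)$ be the $<_\sigma$-least element of $E$.

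**Lemma 5.1.** *For admissible $\mathcal I$ and $w\in P$, the following are equivalent:*

1. *$w\in P{\downarrow}_{\mathcal I,O}$;*
2. *$w$ has an $\mathcal I$-chain of fronts that follows $\chi_O$;*
3. *$w$ has an $\mathcal I$-chain that follows $\chi_O$.*

*Proof.* Let $w=a_1\cdots a_m$. Define a chain by $M_m=\emptyset$ and
$$M_{i-1}=\{a_i\}\cup\big(M_i\cap\mathcal I(w_{i-1},a_i)\big).$$
Unfolding the recursion shows that $M_{i-1}$ consists of the $a_j$ with $j\ge i$ such that $a_j\in\mathcal I(w_{k-1},a_k)$ for all $i\le k<j$. So $w$ is unpruned exactly when this chain follows $\chi_O$.

Each such $a_j$ can be moved to position $i$ by successive swaps. Thus $M_{i-1}\subseteq E_W(w_{i-1})$, with $W$ as in Lemma 4.2, and $M_{i-1}$ is a front. This proves that 1 implies 2. Clearly 2 implies 3.

Finally, every chain satisfies $E_i\supseteq M_i$, by downward induction using (1). If $a_i$ is least in $E_{i-1}$, it is therefore least in $M_{i-1}$. So 3 implies 1. ∎

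**Theorem 5.2.** *$\mathrm{CRed}^*(P)\subseteq\mathrm{FRed}^*(P)$ for every program $P$.*

*Proof.* By Lemma 5.1, $P{\downarrow}_{\mathcal I,O}=P{\Downarrow}_{\mathcal I,\chi_O}$. ∎

The additional reductions can decide whether a proof exists at all in a given assertion language.

**Theorem 5.3.** *For the program of Section 2, there is a finite set $\Pi$ of LIA assertions such that $\mathcal L(\Pi)$ contains a front reduction. There is no such set for which $\mathcal L(\Pi)$ contains a C-reduction.*

*Proof.* Let $\mathcal I$ contain all pairs $(a_i,b_j)$ and $(b_j,a_i)$ in every context. It is admissible. The corresponding indep statements denote the empty relation, so $\mathrm{sound}(\mathcal I)\subseteq\mathcal L(\Pi)$ for every $\Pi$.

Let $\chi(\mathsf{pre},\{a_i,b_j\})$ be $a_i$ if $i=j$, and $b_j$ otherwise. In a chain of fronts for $\mathsf{pre}\,c\,c'\,\mathsf{post}$, condition (1) forces $c,c'\in E_1$. Neither $a_1,a_2$ nor $b_1,b_2$ are exchangeable, so $E_1=\{c,c'\}$. Hence only the orders $a_ib_i$ and $b_ja_i$ with $i\ne j$ remain. These traces are proved by the formula in $\mathsf{pre}$, the intermediate assertions
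$$m_2=i\Rightarrow x=y=0\quad(\text{after }a_i),\qquad m_1\ne j\Rightarrow x=z=0\quad(\text{after }b_j),$$
and the assertion $x=0$ before $\mathsf{post}$.

Now take any C-reduction. Let $c$ be the $<_{\mathsf{pre}}$-least of the four thread statements. Put $c'=a_j$ if $c=b_j$, and $c'=b_{3-i}$ if $c=a_i$. The trace $w=\mathsf{pre}\,c\,c'\,\mathsf{post}$ has only one other permutation in $P$, so pruning it would require $c'<_{\mathsf{pre}}c$. Thus $w$ is in the reduction. Suppose $w\in\mathcal L(\Pi)$, and let $\psi$ be the assertion between $c$ and $c'$ on an accepting run.

Let $S$ be the set of states satisfying

- $m_1=m_2=j$, $y=-d$ and $z=d$, if $c=b_j$;
- $m_1=i$, $m_2=3-i$, $y=d$ and $z=-d$, if $c=a_i$.

Every state of $S$ with $x=-d^2$ is reachable by $\mathsf{pre}\,c$, and so satisfies $\psi$. Conversely, from any state of $S$, the statement $c'$ is executable and adds $d^2$ to $x$. So a state of $S$ that satisfies $\psi$ must have $x=-d^2$. If $\psi$ were in LIA, projection would give an LIA definition of the perfect squares. This is impossible, because LIA-definable subsets of $\mathbb N$ are ultimately periodic. ∎

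## 6 An Efficient Algorithm for Proof Checking

### 6.1 Proof Checking as a Game

Let $Q$ be the set of states of $A_P\times A_L$ reachable by words over $\Sigma$. Write $q_\sigma$ for the state reached by $\sigma$, and $qa$ for the $a$-successor of $q$. Call $q_\sigma$ *bad* if $\sigma\in P\setminus L$. Put $J(q_\sigma,a)=\mathcal I_L(\sigma,a)$ and $\mathcal K(q_\sigma)=\mathcal K(\sigma)$. These notions depend only on the state.

In the game, a refuter presents a set of statements, and the prover selects one of them. The refuter then presents the next set, subject to (1). The refuter wins by presenting $\emptyset$ in a bad state.

Formally, let $\mathcal F(q)$ be the family of sets that the refuter may present at $q$. Define $\mathrm{Win}_{\mathcal F}$ as the least set of pairs $(q,E)$, with $E\in\mathcal F(q)$, closed under two rules:

- **(W1)** If $q$ is bad, then $(q,\emptyset)\in\mathrm{Win}_{\mathcal F}$.
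- **(W2)** If $E\ne\emptyset$ and every $a\in E$ has an *answer*, then $(q,E)\in\mathrm{Win}_{\mathcal F}$. An answer to $a$ at $(q,E)$ is a set $E'$ with $(qa,E')\in\mathrm{Win}_{\mathcal F}$ and $E'\cap J(q,a)\subseteq E$.

The *rank* of a pair is the stage at which it enters this fixed point. The answers at a winning pair can be chosen to have smaller rank. We write $\mathrm{Win}_{\mathcal K}$ when $\mathcal F=\mathcal K$, and $\mathrm{Win}_{\mathrm{all}}$ when $\mathcal F(q)$ contains all subsets of $\Sigma$.

**Theorem 6.1.**

*(a) $L$ contains a front reduction of $P$ if and only if $\mathrm{Win}_{\mathcal K}$ contains no pair $(q_\epsilon,E)$.*

*(b) $L$ contains a C-reduction of $P$ if and only if $\mathrm{Win}_{\mathrm{all}}$ contains no pair $(q_\epsilon,E)$.*

*In both cases, the reduction can be chosen with $\mathcal I=\mathcal I_L$.*

Part (b) restates as a game the fixed point in [12, Section 8], where linear orders are eliminated in favour of subsets. We include a proof because Section 7 relies on it.

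*Proof.* *Only if.* Suppose that $L$ contains a reduction with relation $\mathcal I$ and selector $\chi$, where $\chi=\chi_O$ in case (b). Suppose also that $(q_\epsilon,E_0)$ is winning. Starting there, repeatedly let $\chi$ select a statement and pass to an answer of smaller rank. This ends at a pair $(q_w,\emptyset)$ with $w\in P\setminus L$.

The sets encountered form an $\mathcal I_L$-chain for $w$ that follows $\chi$. Since $\mathcal I\subseteq\mathcal I_L$, it is also an $\mathcal I$-chain. So $w$ belongs to the reduction, by Definition 4.3 in case (a) and by Lemma 5.1 in case (b). This contradicts $w\notin L$.

*If, case (a).* Whenever $E$ is a nonempty front at $\sigma$ and $(q_\sigma,E)\notin\mathrm{Win}_{\mathcal K}$, let $\chi(\sigma,E)$ be a statement of $E$ with no answer. Define $\chi$ arbitrarily elsewhere. Let $w\in P{\Downarrow}_{\mathcal I_L,\chi}$, with chain $E_0,\dots,E_m$. By induction on $i$, no pair $(q_{w_i},E_i)$ is winning. In particular $(q_w,\emptyset)$ is not, so $w\in L$. Also $\mathrm{sound}(\mathcal I_L)\subseteq L$.

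*If, case (b).* Call $(q,A)$ *secure* if $(q,E)\notin\mathrm{Win}_{\mathrm{all}}$ for all $E\subseteq A$. We define a prefix-closed set of *visited* words $\sigma$, each with a set $A_\sigma$ such that $(q_\sigma,A_\sigma)$ is secure. The empty word is visited, with $A_\epsilon=\Sigma$.

Let $\sigma$ be visited. By security, we can list $A_\sigma$ as $c_1,\dots,c_k$ so that $c_j$ has no answer at $(q_\sigma,B_j)$, where $B_j=A_\sigma\setminus\{c_1,\dots,c_{j-1}\}$. Let $<_\sigma$ list $\Sigma\setminus A_\sigma$ first, followed by $c_1,\dots,c_k$. Declare each $\sigma c_j$ visited, with
$$A_{\sigma c_j}=B_j\cup\big(\Sigma\setminus J(q_\sigma,c_j)\big).$$
A subset of $A_{\sigma c_j}$ that is winning at $q_{\sigma c_j}$ would be an answer to $c_j$, so security is preserved. At unvisited words, choose the order arbitrarily.

A visited trace of $P$ lies in $L$, by security and (W1). An unvisited trace has a shortest unvisited prefix. Since $A_\epsilon=\Sigma$, this prefix has the form $\sigma c_jb$ with $b\notin A_{\sigma c_j}$. Then $b\in\mathcal I_L(\sigma,c_j)$ and $b\notin B_j$. The latter gives $b<_\sigma c_j$, so the trace is pruned. Hence $P{\downarrow}_{\mathcal I_L,O}\cup\mathrm{sound}(\mathcal I_L)\subseteq L$. ∎

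The two classes thus differ only in whether the refuter may present sets that are not fronts.

### 6.2 Time Complexity of Proof Checking

**Theorem 6.2.** *For every regular program, proof checking for front reductions can be done in time*
$$O\big(|Q_P|^2|\Sigma|+\kappa\,|Q_P||Q_L||\Sigma|^2\big).$$

*Proof.* Two backward searches in $A_P\times A_P$ determine, for all pairs of states, whether their languages intersect and whether the first is included in the second. They take time $O(|Q_P|^2|\Sigma|)$. From these tables we read off the enabled statements, the exchangeable pairs and $\mathcal I_P$ in time $O(|Q_P||\Sigma|^2)$.

For each $q\in Q$, compute the sets $J(q,a)$ and enumerate $\mathcal K(q)$ by adding statements in a fixed order. This takes time $O(\kappa|\Sigma|^2)$ per state. Store the fronts in a trie of characteristic vectors, so that a lookup costs $O(|\Sigma|)$.

If $E'\in\mathcal K(qa)$, then $E'\cap J(q,a)\in\mathcal K(q)$. Indeed, a statement that is enabled after $a$ and can be swapped with $a$ admissibly is also enabled before $a$.

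Introduce Boolean variables $X(q,E)$ and $Y(q,a,E)$ for $q\in Q$, $a\in\Sigma$ and $E\in\mathcal K(q)$, with the Horn clauses

$$
\begin{aligned}
&X(q,\emptyset)&&\text{for bad }q,\\
&X(qa,E')\Rightarrow Y(q,a,E'\cap J(q,a))&&\text{for }E'\in\mathcal K(qa),\\
&Y(q,a,E\setminus\{b\})\Rightarrow Y(q,a,E)&&\text{for }b\in E,\\
&\textstyle\bigwedge_{a\in E}Y(q,a,E)\Rightarrow X(q,E)&&\text{for }E\ne\emptyset.
\end{aligned}
$$

Fronts are closed under subsets. So in the least model, $Y(q,a,E)$ holds exactly when $X(qa,E')$ holds for some $E'$ with $E'\cap J(q,a)\subseteq E$. The first and last clauses then express (W1) and (W2), and $X$ describes $\mathrm{Win}_{\mathcal K}$.

The clauses have total size $O(|Q|\kappa|\Sigma|^2)$. Building them takes $O(\kappa|\Sigma|)$ lookups per state, since the lookups of $E\setminus\{b\}$ are shared between all $a$. The least model of a set of propositional Horn clauses can be computed in linear time [5]. Theorem 6.1(a) completes the proof. ∎

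If the statements are divided among $n$ threads and no two statements of one thread are exchangeable, then $\kappa\le(|\Sigma|+1)^n$. For thread programs, the running time is a polynomial whose degree does not depend on $n$.

**Theorem 6.3.** *For a thread program given by its product automaton, $\kappa\le|Q_P|$. Proof checking for front reductions of thread programs therefore takes time $O(|Q_P|^2|Q_L||\Sigma|^2)$.*

*Proof.* Suppose $\sigma ab\rho,\sigma ba\rho\in P$, where $a$ and $b$ are edges of one thread. Both leave the location of that thread after $\sigma$, and $b$ also leaves the target of $a$. So $a$ is a self-loop, which is excluded. The statements $\mathsf{pre}$ and $\mathsf{post}$ are exchangeable with nothing.

A front at a tuple of locations is therefore either $\{\mathsf{post}\}$ or a choice of at most one outgoing edge per thread. Map each such choice to the tuple reached by taking the chosen edges. This map is injective, because there are no self-loops or parallel edges. So the number of fronts exceeds the number of tuples by at most one. Each of the other three states has at most two fronts. ∎

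**Remark 6.4.** The same clauses also improve the bound for C-reductions. By induction on rank, every set in $\mathrm{Win}_{\mathrm{all}}$ consists of enabled statements. We may therefore replace $\mathcal K(q)$ by the family of all sets of enabled statements. This gives the bound of Theorem 6.2 with $2^\Delta$ in place of $\kappa$, where $\Delta$ is the largest number of statements enabled at one state. For thread programs of out-degree at most $d$, we have $2^\Delta\le2|Q_P|^d$, since each thread with an edge has at least two locations. Theorem 7.1 shows that for C-reductions the exponent cannot be made independent of $d$.

### 6.3 Counterexamples and Progress

When the check fails, the refinement loop of [12] needs a finite set of unproved traces that meets every reduction in the class. The game supplies one.

**Proposition 6.5.** *If $L$ contains no front reduction of $P$, then there is an acyclic automaton with at most $\kappa|Q|+1$ states whose language $C$ is disjoint from $L$ and meets every front reduction. It can be computed within the time bound of Theorem 6.2.*

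*Proof.* The states are the pairs in $\mathrm{Win}_{\mathcal K}$ and one extra state. The initial state is a winning pair $(q_\epsilon,E_0)$. The extra state and the pairs $(q,\emptyset)$ are accepting.

From $(q,E)$, each $a\in E$ leads to the answer used when $X(q,E)$ was first derived. That answer was derived earlier, so the automaton is acyclic. In addition, if $q=q_\sigma$, then $\mathrm{indep}_{a,b}$ leads to the extra state for each $(a,b)\in\mathcal I_P(\sigma)\setminus\mathcal I_L(\sigma)$. No accepted word lies in $L$.

Given an admissible $\mathcal I$ and a selector $\chi$, follow the statements selected by $\chi$ until reaching a pair $(q_w,\emptyset)$. If $\mathcal I(\sigma)\not\subseteq\mathcal I_L(\sigma)$ for some prefix $\sigma$ of $w$, then $C$ meets $\mathrm{sound}(\mathcal I)$. Otherwise the fronts on this path form an $\mathcal I$-chain, and $w\in C\cap P{\Downarrow}_{\mathcal I,\chi}$. ∎

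The strong progress argument of [11, 12] now applies to the larger class. Suppose that $\mathcal L(\Pi^*)$ contains a front reduction, and that in each round the counterexamples in $\mathcal L(\Pi^*)$ are proved with assertions from $\Pi^*$. After a failed check of $\Pi$, the set $C$ contains a trace of $\mathcal L(\Pi^*)\setminus\mathcal L(\Pi)$. Its proof adds a new assertion of $\Pi^*$ to $\Pi$. So at most $|\Pi^*|$ refinements occur. Note that $C$ may contain exponentially many traces even when its automaton is small.

## 7 Lower Bounds for Proof Checking

### 7.1 C-Reductions of Two Threads

A refuter who may present arbitrary sets can use the branches of one thread as memory. We use this memory to store the tape of a Turing machine.

**Theorem 7.1.** *Proof checking for C-reductions is EXPTIME-complete. It is EXPTIME-hard even for thread programs with two threads (of unbounded out-degree), when $\mathcal I_L(\sigma)$ is the same symmetric relation $I$ for all $\sigma$.*

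*Proof.* Membership follows from Remark 6.4.

For hardness, we use the fact that alternating polynomial space equals EXPTIME [3]. It is thus EXPTIME-hard to decide whether an alternating machine $M$ accepts an input $x\in\Gamma^N$ while confined to these $N$ cells. We may assume that each state is accepting, existential or universal, and that each non-accepting state has two transitions, possibly equal, for every scanned symbol. A move off the tape leaves the head in place. Acceptance means that a finite accepting computation tree exists. Let $s_0$ be the initial state.

**Step 1: a graph with tokens.** Let $T=\{g_1,g_2\}\cup(\{1,\dots,N\}\times\Gamma)$ be a set of *tokens*. We call $g_1$ and $g_2$ the *guards*. We build a graph with three kinds of nodes.

- A *leaf* has no outgoing edges and *demands* one token.
- An *or-node* $v$ has a set $\mathrm{Del}(v)$ of non-guard tokens. Each outgoing edge $e$ leads to a non-leaf and carries a set $\mathrm{Add}(e)\subseteq\mathrm{Del}(v)$.
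- An *and-node* has two outgoing edges $e_1,e_2$, with empty Add sets. Their targets, in this order, follow one of three patterns: two non-leaves; a leaf demanding a non-guard, and a non-leaf; or a leaf demanding $g_2$, and a leaf demanding $g_1$.

For $U\subseteq T$, define $v\models U$ inductively. At a leaf, it holds if $U$ contains the demanded token. At an or-node, it holds if $v'\models(U\setminus\mathrm{Del}(v))\cup\mathrm{Add}(e)$ for some edge $e$ from $v$ to $v'$. At an and-node, it holds if $v'\models U$ for both successors $v'$. This relation is monotone in $U$.

The graph for $M$ is given below. Sets not mentioned are empty, all leaves are distinct nodes, and the last three rows apply to non-accepting states $s$.

| Node | Kind | Successors |
|---|---|---|
| start | or; Del is all non-guards | read$(s_0,1)$, with Add $=\{(i,x_i)\mid 1\le i\le N\}$ |
| read$(s,i)$, $s$ accepting | and | a leaf demanding $g_2$, a leaf demanding $g_1$ |
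| read$(s,i)$, otherwise | or | test$(s,i,\gamma)$ for each $\gamma\in\Gamma$ |
| test$(s,i,\gamma)$ | and | a leaf demanding $(i,\gamma)$, move$(s,i,\gamma)$ |
| move$(s,i,\gamma)$ | or if $s$ is existential; and if universal | write$(s,i,\gamma,1)$, write$(s,i,\gamma,2)$ |
| write$(s,i,\gamma,j)$ | or; Del $=\{i\}\times\Gamma$ | read$(s',i')$, with Add $=\{(i,\gamma')\}$ |

In the last row, the $j$-th transition for $(s,\gamma)$ enters state $s'$, writes $\gamma'$, and moves the head from $i$ to $i'$. The graph has polynomial size and has no self-loops or parallel edges.

For a tape $y\in\Gamma^N$, let $U_y=\{g_1,g_2\}\cup\{(i,y_i)\mid 1\le i\le N\}$. If $s$ is accepting, then $\mathrm{read}(s,i)\models U_y$. Otherwise, only $\gamma=y_i$ passes the test, and the two write nodes turn $U_y$ into the token sets of the two successor tapes. So derivations of $\mathrm{read}(s,i)\models U_y$ correspond to accepting computation trees from the configuration $(s,i,y)$. Hence $\mathrm{start}\models T$ if and only if $M$ accepts $x$. From now on, discard the nodes that are unreachable from start.

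**Step 2: the program and the language $L$.** The first thread is this graph, with entry start. The second thread has one edge for each token, leading from its entry to a separate location. All locations of both threads are exits. Let $P$ be the resulting thread program. Below, "edge" means a statement of the first thread. Put
$$I=\{(e,t),(t,e)\mid e\text{ an edge},\ t\in T\setminus\mathrm{Add}(e)\}.$$

For a non-leaf $v$ and a token $t$, define a set $\mathrm{Need}_v(t)$ of edges leaving $v$:

- at an or-node, it is empty if $t\in\mathrm{Del}(v)$, and contains all outgoing edges otherwise;
- at an and-node, it is $\{e_1\}$ if $t=g_1$, and $\{e_2\}$ otherwise.

Observe that $e\in\mathrm{Need}_v(t)$ implies $(t,e)\in I$. Let $\mathrm{Bad}\subseteq P$ consist of the traces

- $\mathsf{pre}\,\pi\,t\,e\,\mathsf{post}$, where $\pi$ is a path from start to a non-leaf $v$ and $e\in\mathrm{Need}_v(t)$;
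- $\mathsf{pre}\,\pi\,t\,\mathsf{post}$, where $\pi$ is a path from start to a leaf that demands $t$.

Let $L=(\Sigma^*\setminus\mathrm{Bad})\cup\Sigma^*\{\mathrm{indep}_{a,b}\mid(a,b)\in I\}$. It has a DFA of polynomial size, which remembers the current node and, once it is read, the token. The program $P$ is closed under swaps in $I$, so $\mathcal I_L(\sigma)=I$ for all $\sigma$.

**Step 3: the winning sets.** The state $q_{\mathsf{pre}\,\pi}$ depends only on the last node $v$ of the path $\pi$. Say that $E$ *wins at* $v$ if $(q_{\mathsf{pre}\,\pi},E)\in\mathrm{Win}_{\mathrm{all}}$.

By induction on rank, if $(q_\sigma,E)$ is winning and $a\in E$, then $\sigma a$ is a prefix of a trace in Bad. Also, $\{\mathsf{post}\}$ answers $a$ whenever $\sigma a\,\mathsf{post}\in\mathrm{Bad}$, because $\mathsf{post}$ occurs in no pair of $I$. In particular, if $\pi$ ends at a non-leaf $v$, the winning sets after $\mathsf{pre}\,\pi\,t$ are the nonempty subsets of $\mathrm{Need}_v(t)$. We obtain three facts.

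- **(F1)** At a leaf demanding $t$, the only winning set is $\{t\}$. At a non-leaf, every winning set is nonempty and consists of tokens and outgoing edges.
- **(F2)** At a non-leaf $v$, a token $t\in E$ has an answer if and only if $E\cap\mathrm{Need}_v(t)\ne\emptyset$.
- **(F3)** A set $E'$ answers an outgoing edge $e\in E$ if and only if it wins at the target of $e$ and $E'\cap T\subseteq E\cup\mathrm{Add}(e)$.

*Claim A. If $v\models U$, then some $E$ with $E\cap T\subseteq U$ wins at $v$.*

Use induction on the derivation of $v\models U$. At a leaf, apply (F1). At an or-node where the derivation uses the edge $e$, take $E=\{e\}\cup(U\setminus\mathrm{Del}(v))$. At an and-node, take $E=\{e_1,e_2\}\cup U$. The tokens have answers by (F2). The edges have answers by (F3) and the induction hypothesis.

*Claim B. If $E$ wins at $v$, then $v\models E\cap T$. If moreover $v$ is not a leaf, then $g_1,g_2\in E$.*

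Use induction on rank. Leaves are covered by (F1). At a non-leaf, $E$ contains an edge, by (F1) and (F2). For each edge $e\in E$, fix an answer $E_e$ of smaller rank. If $e$ leads to a non-leaf, then $E_e$ contains both guards. No Add set contains a guard, so $E$ contains both guards by (F3). If $e$ leads to a leaf, then $\mathrm{Add}(e)=\emptyset$, so $E$ contains the demanded token.

Suppose $v$ is an or-node, and let $e\in E$ be an edge. It leads to a non-leaf, so $E$ contains both guards. By (F2), $E\cap\mathrm{Del}(v)=\emptyset$. Hence
$$E_e\cap T\subseteq\big((E\cap T)\setminus\mathrm{Del}(v)\big)\cup\mathrm{Add}(e).$$
The induction hypothesis and monotonicity give $v\models E\cap T$.

Suppose $v$ is an and-node. If $e_2\in E$, then in each of the three patterns $g_1\in E$, and (F2) gives $e_1\in E$. If $e_1\in E$, then in each pattern $E$ contains a token other than $g_1$, and (F2) gives $e_2\in E$. So $E$ contains both edges, and in each pattern it then contains both guards. The tokens of both answers lie in $E$, so the induction hypothesis and monotonicity give $v\models E\cap T$. This proves Claim B.

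The only set that can be winning at $q_\epsilon$ is $\{\mathsf{pre}\}$. Since $\mathsf{pre}$ occurs in no pair of $I$, this set is winning exactly when some set wins at start. By the two claims and monotonicity, that happens exactly when $\mathrm{start}\models T$. By Theorem 6.1(b), $L$ contains a C-reduction if and only if $M$ does not accept $x$. Since EXPTIME is closed under complement, the theorem follows. ∎

By the time hierarchy theorem, C-reductions have no polynomial-time proof check. The last sentence of Theorem 6.1 lets us take the relation to be $I$, so the lower bound also holds for the sleep-set reductions of [11] and the S-reductions of [12]. In contrast, the check for front reductions accepts every instance constructed above: a set that wins at start contains $g_1$ and $g_2$, and so is not a front.

**Remark 7.2.** The hard instances can be realized by actual sets of assertions. Let $\Sigma_0=\Sigma\setminus\{\mathsf{pre},\mathsf{post}\}$. Take a complete DFA of polynomial size over $\Sigma_0$, with transition function $\delta$ and initial state $r_0$, that accepts $u$ exactly when $\mathsf{pre}\,u\,\mathsf{post}\notin\mathrm{Bad}$. Let program states be pairs $(r,[u])$, where $r$ is a DFA state and $[u]$ is the class of $u\in\Sigma_0^*$ under swaps in $I$. Let $\Pi$ consist of *true*, *false*, and the assertions
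$$\varphi_r=\{(r',[u])\mid\delta(r',u')=r\text{ for some }u'\in[u]\}.$$
Let $\mathsf{pre}$ set the state to $(r_0,[\epsilon])$, and let $a\in\Sigma_0$ map $(r,[u])$ to $(r,[ua])$. Let $\mathsf{post}$ assume that $\varphi_r$ fails for every accepting $r$.

The triple $\{\varphi_r\}\,a\,\{\varphi_{r'}\}$ is valid exactly when $r'=\delta(r,a)$, and $\{\varphi_r\}\,\mathsf{post}\,\{\mathit{false}\}$ is valid exactly when $r$ is accepting. Necessity follows in both cases by considering the state $(r,[\epsilon])$. So the assertions reached after $\mathsf{pre}\,u$ are *true* and $\varphi_{\delta(r_0,u)}$. For distinct $a,b\in\Sigma_0$, the relation $[\![\mathrm{indep}_{a,b}]\!]$ is empty if $(a,b)\in I$ and total otherwise. Thus $\mathcal L(\Pi)$ agrees with $L$ on $P$ and on all words $\mathsf{pre}\,u\,\mathrm{indep}_{a,b}$ with such $u,a,b$. No other swap can help to prune a trace of $P$, so the check has the same outcome for both languages.

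### 7.2 Arbitrary Regular Programs

For a general regular program, $\kappa$ can be exponential in $|\Sigma|$. Under standard assumptions, enlarging the class further cannot remove this dependence.

**Theorem 7.3.** *Let $\mathcal R$ assign to every regular program $P$ a class of commutativity reductions that contains $\mathrm{CRed}^*(P)$. Then proof checking for $\mathcal R$ is coNP-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(|\Sigma|)}(|Q_P||Q_L|)^{O(1)}$.*

*Proof.* Take a 3-CNF formula with variables $x_1,\dots,x_n$ and $m$ clauses. The alphabet has a *choice* $c_\ell$ for each literal $\ell$, and a *witness* $h_{j,\ell}$ for each literal $\ell$ of each clause $j$. Thus $|\Sigma|\le2n+3m$.

Let $P$ consist of the words whose choices spell $c_{\ell_1}\cdots c_{\ell_n}$ with $\ell_i\in\{x_i,\neg x_i\}$. Witnesses may occur anywhere. Let $I$ contain all pairs of distinct letters that are not both choices. As a constant contextual relation, $I$ is admissible. Let $L=L_1\cup L_2\cup\mathrm{sound}(I)$, where:

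- $L_1$ consists of the words over $\Sigma$ with a factor $c_\ell\,h_{j,\neg\ell}$;
- $L_2$ consists of the words of $P$ in which all choices precede all witnesses, the clause indices of the witnesses are nondecreasing, and some clause index is missing.

Both $P$ and $L$ have DFAs of polynomial size.

Suppose the formula is satisfiable. Let $w$ spell a satisfying assignment, followed by a witness of a true literal for each clause. No permutation of $w$ lies in $L$, so $L$ contains no commutativity reduction.

Suppose the formula is unsatisfiable. Fix a linear order on witnesses that refines the order of clause indices. If $\sigma$ ends in $c_\ell$, call the witnesses $h_{j,\neg\ell}$ *conflicting at* $\sigma$. Otherwise no letter is conflicting at $\sigma$. Let $<_\sigma$ list the conflicting witnesses first, then the choices, and then the other witnesses in the fixed order.

Let $w\in P{\downarrow}_{I,O}\setminus L_1$. No letter of $w$ is conflicting at the prefix before it. A witness immediately followed by a choice, or by a smaller witness, would therefore cause $w$ to be pruned. So the choices of $w$ come first, and its witnesses are sorted.

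Suppose $w$ contained both $c_\ell$ and a witness $h=h_{j,\neg\ell}$. The first occurrence of $h$ commutes with every letter before it. At the prefix ending in $c_\ell$, the witness $h$ is conflicting and the next letter of $w$ is not. So $w$ would be pruned.

Thus every witness in $w$ names a literal that is true under the assignment spelled by $w$. Since the formula is unsatisfiable, some clause index is missing, and $w\in L_2$. Hence $L$ contains a C-reduction.

So $L$ contains a member of $\mathcal R(P)$ exactly when the formula is unsatisfiable. The second claim follows because, under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(n+m)}$ [14]. ∎

## 8 Related Work

### Reductions for Concurrent Program Verification

The closest work is that of Farzan and Vandikas [11, 12]. From it we take the representation of reduction classes by LTAs, the indep statements, the relation $\mathcal I_L$ and the progress argument. As noted in Section 6.1, the game on arbitrary subsets is implicit in their optimized algorithm. The new ingredients are the sound restriction of this game to fronts, the class of reductions that results, and the upper and lower bounds.

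Later work studies reductions for a given preference order [8], combinations of abstract commutativity relations [9], parameterized programs [10], counterexample-guided use of commutativity [6], and recursive programs [4]. Lipton's method [15] has recently been extended to structured concurrent programs [13]. Enea, Farzan and Klumpp [7] study the complexity of deciding whether a *given* reduction, specified by atomic blocks and rendezvous points, is sound. In our problem, every member of the class is sound by construction, and the task is to find one that a given proof covers. We know of no earlier polynomial-time check for a class containing the C-reductions, and of no earlier completeness result for their check.

### Partial Order Reduction

The actions that can come first in some reordering of a trace are a classical object in trace theory, and they underlie source sets in dynamic partial order reduction [1]. The set $E_W(\sigma)$ of Lemma 4.2 is a contextual, one-sided version of this notion. Our algorithm does not compute these sets. It uses only the two properties stated in that lemma.

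### Relational and Hypersafety Verification

Shemer et al. [16] infer an alignment of program copies together with an invariant. Beutner and Finkbeiner [2] find such an alignment by solving a safety game over a predicate abstraction, so the view of a reduction as a strategy is not ours. In those settings the copies are disjoint and always commute. Fronts let a strategy handle partial, one-sided and contextual commutativity, where the scheduler cannot freely choose which thread moves next.

## 9 Conclusion and Future Work

Front reductions extend C-reductions while preserving soundness, recognizability by an LTA, and progress of refinement. For thread programs, with program and proof given as deterministic automata, the extension turns an EXPTIME-complete proof check into a polynomial one.

Several questions remain. The complexity gap requires unbounded branching (Remark 6.4), and we have not implemented the algorithm, so its practical effect is untested. The separation in Theorem 5.3 uses multiplication, and we do not know whether front reductions give additional LIA proofs for programs with only linear statements. Finally, we do not claim that front reductions subsume Lipton's atomic blocks. Selectors that see more than one statement of each thread are a natural candidate for that purpose.
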